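# Optimal Approximation Ratios for Positioning the Actions of Hierarchical Learning Automata with Ordered Comparisons

Claude

*Autonomous unpublished manuscript*

Abstract—**We determine how closely an efficient algorithm can approach the most accurate positioning of $r=2^N$ actions in a binary hierarchy of absorbing automata that converges from the leaves upward. The ranking of the actions is given, and comparisons are assumed to be ordered: the better action wins at least half the time, and the best action does no worse against worse opponents. If all levels are alike, sorting attains half of the optimal accuracy. If comparisons become more reliable toward the root, sorting with one coin toss per level attains the fraction $(2/3)^N=r^{-0.584\ldots}$ in expectation. Unless P = NP, no polynomial-time algorithm improves the constant $1/2$ or the base $2/3$ over all ordered comparisons, even if it knows every probability. Among algorithms that use only the ranking, $1/2$ is asymptotically optimal even in stationary environments.**

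Index Terms—**Hierarchical learning automaton, positioning algorithm, accuracy, knockout tournament, hardness of approximation**

## I. Introduction

A learning automaton tries actions in a random environment and uses the responses to settle on one of them. For an absorbing automaton, the probability of settling on the best action is called its accuracy. When the actions are numerous, they can be placed on the leaves of a tree of small subautomata [2]. The designer must then decide which action goes to which leaf.

Papadimitriou [1] proposed a positioning algorithm that needs only a ranking. It pairs the best action with the worst, the second best with the second worst, and so on. Close comparisons are thus left to the upper subautomata, which are given larger resolution parameters. The algorithm was supported by simulations of the HDPN automaton and suggested for hierarchical schemes in general. This raises the question of how near to the optimum any positioning algorithm can come.

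We study this question for hierarchies in which each subautomaton compares the actions on which its two children have settled. Such a hierarchy is a knockout tournament. It differs from HDPN, whose levels learn concurrently from a common estimator.

For knockout tournaments, Horen and Riezman [3] showed that the ranking does not determine the optimal draw, even with eight players. Vu, Altman, and Shoham [4] proved that maximizing a designated player's chance is NP-hard, even when the probabilities are monotone up to an arbitrarily small error. For unrestricted probabilities and an arbitrary player, the theorem of Aziz *et al.* [5] excludes every multiplicative guarantee unless P = NP. Adler *et al.* [6] bounded the best player's chance under random draws. Sorted draws are known in this literature [3], [7], but we know of no earlier tight approximation ratio for the best player.

In this paper, two such ratios are obtained for ordered comparisons. They are $1/2$ when all levels are alike, and $r^{-\log_2(3/2)+o(1)}$ when higher levels may be more reliable. Both are attained from the ranking alone, and improving either is NP-hard. The algorithm of [1] guarantees at most $4/r$ in this model.

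Section II describes the algorithms, and Section III defines the problem. The main results are stated in Section IV and illustrated in Section V. Section VI lists what remains open. The proofs are in the Appendix.

## II. The Positioning Algorithms

Levels are numbered $1,\ldots,N$ from the leaves upward. At level $l$, the best action meets the winner of a subtree $B_l$ with $2^{l-1}$ leaves. Both algorithms specify only which actions go to each $B_l$. The arrangement inside $B_l$ is arbitrary.

### A. The Sorted Positioning

Step 1: List all actions except the best one, from worst to best.

Step 2: For $l=1,\ldots,N$, remove the $2^{l-1}$ worst remaining actions and place them in $B_l$.

The strong actions then eliminate one another before any of them meets the best action.

### B. The Coin Positioning

Step 1: Form the same list.

Step 2: For $l=1,\ldots,N$, toss a fair coin. On heads, fill $B_l$ with the worst remaining actions. On tails, fill it with the best remaining ones.

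A tail accepts a difficult comparison at one level and saves weak actions for later levels.

### C. The Subautomata

Our standard example is a discretized automaton with states $0,\ldots,n$, where the resolution parameter $n$ is even. It starts at $n/2$ and repeatedly tries both actions. When exactly one is rewarded, it moves one state toward that action's end. The two ends are absorbing.

In a stationary environment with independent responses and reward probabilities $d_i\in(0,1)$, the gambler's ruin formula shows that action $i$ beats action $j$ with probability

$$\frac{w_i}{w_i+w_j},\qquad w_i=\left(\frac{d_i}{1-d_i}\right)^{n/2}. \tag{1}$$

Any positive weights $w_i$ can arise in this way. Our guarantees use much less than (1).

## III. Formal Definition of the Positioning Problem

The actions are numbered $1,\ldots,r$ from best to worst. A *positioning* assigns them bijectively to the leaves of the complete binary tree of height $N$. At level $l$, action $i$ beats action $j$ with probability $p_l(i,j)=1-p_l(j,i)$. Different subautomata use independent randomness.

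1) The hierarchy is *ordered* if, at every level, $p_l(i,j)\ge 1/2$ for $i<j$, and $p_l(1,j)$ is nondecreasing in $j$.
2) It is *uniform* if it is ordered and $p_l=p$ does not depend on $l$.
3) It is *graded* if it is ordered and $p_l(i,j)$ is nondecreasing in $l$ for $i<j$.

Subautomata obeying (1) form a uniform hierarchy when they have a common resolution. They form a graded hierarchy when the resolution grows toward the root, as in [1].

A *block* of height $h$ is a subtree with $2^h$ leaves, and $W(B)$ denotes the winner of block $B$. Let $B_l(i)$ be the sibling of the block of height $l-1$ that contains $i$. We call it an *opposing block* of $i$, and write $B_l=B_l(1)$. The opposing blocks of an action are disjoint, so

$$\Pr\{i\text{ wins its block of height }h\}=\prod_{l=1}^{h}E\,p_l\big(i,W(B_l(i))\big). \tag{2}$$

The *accuracy* $A$ of a positioning is (2) with $i=1$ and $h=N$. For rational probabilities, (2) computes it recursively in polynomial time. Let $A^*$ be its maximum over all positionings.

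An algorithm has *ratio* $c$ if its accuracy, averaged over any coins it uses, is always at least $cA^*$. It is *rank-based* if it uses only the numbering of the actions. The ranking is assumed to be correct throughout.

## IV. Optimality of the Algorithms

**Theorem A:** For uniform hierarchies, the following hold.

1) The sorted positioning has ratio $p(1,2)\ge1/2$. This remains true against a designer who may pair the survivors afresh at every level.
2) No rank-based algorithm, even a randomized one, has ratio above $1/2+o(1)$ as $r\to\infty$. This holds already for probabilities of the form (1).
3) Unless P = NP, no deterministic polynomial-time algorithm has a constant ratio above $1/2$. This holds already for probabilities within any fixed positive distance of the form (1).

*Proof:* See Theorems 1–3 of the Appendix.

**Theorem B:** For graded hierarchies, the following hold.

1) The coin positioning has ratio $(2/3)^N$. When the probabilities are given, a deterministic polynomial-time algorithm has the same ratio.
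2) Unless P = NP, no deterministic polynomial-time algorithm has ratio $(2/3+\varepsilon)^N$ for a fixed $\varepsilon>0$.

*Proof:* See Theorems 4 and 5 of the Appendix.

## V. Numerical Results

Under the algorithm of [1], the best action in $B_l$ is action $r/2^{l-1}$. Give the first $r/2+1$ actions equal weights in (1), and let the other weights tend to zero. Action 1 then meets an equal opponent at every level but the first, so its accuracy tends to $2/r$. The accuracy of the sorted positioning tends to $1/2$. Hence the algorithm of [1] has ratio at most $4/r$ in our model, whatever the resolutions are. By (2), every positioning of an ordered hierarchy has ratio at least $1/r$.

Table I gives values calculated from (2) in a less extreme environment. Here $n=4$ and $d_1=0.77$. The next $r/2$ actions have reward probability $0.6$, and the rest have $0.15$.

TABLE I
ACCURACY OF THE TWO POSITIONINGS

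| Actions | Positioning of [1] | Sorted positioning |
|---|---|---|
| 16 | 0.576 | 0.826 |
| 32 | 0.480 | 0.824 |
| 64 | 0.400 | 0.821 |

These values do not contradict the HDPN simulations in [1], which concern different learning dynamics.

## VI. Conclusion

For bottom-up hierarchies with ordered comparisons, two rank-based algorithms attain the best constant and the best exponent available in polynomial time, unless P = NP. Allowing the upper subautomata to be more powerful changes the worst-case loss from a factor of two to a power of $r$.

Both guarantees cover stationary environments. The two computational lower bounds, however, use probabilities that are not exactly of the form (1). We leave open whether a fully informed algorithm can do better when (1) holds exactly, and what the best ratio is for the particular resolution schedule of [1].

## Appendix

We write $[t]=r+1-t$ for the $t$th worst action. Two actions *tie* if each beats the other with probability $1/2$.

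**Lemma 1:** In an ordered hierarchy, let $\varphi$ be a nondecreasing function on the actions, and let block $B$ have halves $B'$ and $B''$. Then

$$E\varphi(W(B))\le\tfrac12E\varphi(W(B'))+\tfrac12E\varphi(W(B'')).$$

Consequently, $E\varphi(W(B))$ is at most the mean of $\varphi$ over $B$.

*Proof:* Condition on the winners of the halves. The better one has no larger value of $\varphi$ and wins with probability at least $1/2$. The last assertion follows by induction. **Q.E.D.**

The hardness proofs use the following theorem of Alon, Feige, Wigderson, and Zuckerman [8]. For every $\Gamma>1$, there is a $\Delta$ for which this problem is NP-hard: given an integer $q$ and a simple graph with $m$ vertices and maximum degree at most $\Delta$, distinguish the YES case $\alpha\ge q$ from the NO case $\alpha\le q/\Gamma$. Here $\alpha$ is the independence number. We may assume that $m$ is large and $\Gamma\le q\le m$, since the other instances are easy.

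**Lemma 2:** Fix rationals $0<\beta<1/2$ and $0<\eta<1$, and an integer $b\ge1$. Put $\kappa=1-\beta$, and let $\Gamma$ be a sufficiently large constant. Each instance of the above problem yields a number $H_0=O(\log m)$ and, for every $H\ge H_0$, a *gadget* computable in time polynomial in $2^H$. The gadget has at most $2^H$ actions, called *challengers* and *supporters*. Each challenger *owns* certain supporters.

Suppose that a hierarchy contains the gadget and further actions called its *fillers*, and that at every level:

- a challenger beats its own supporters surely, the fillers with probability $\kappa$, and every other action with probability at most $\kappa$;
- a supporter beats the fillers surely.

Then the following hold.

a) In the YES case, for any $k\le2^b$, the gadget and $k2^H$ fillers suffice to form $k$ disjoint blocks of height $H$, each won by a challenger with probability at least $1-\eta$.

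b) In the NO case, for every positioning and $0\le i\le N-H$, the expected number of challengers that win their blocks of height $H+i$ is at most $\eta\kappa^i+1/m$.

*Proof:* Choose $\Gamma\ge2^{b+3}/\eta^2$ so large that $(2\kappa)^{\lfloor\log_2\Gamma\rfloor-b}\ge1/\eta$. Let $z=\lfloor\log_2q\rfloor-b$, and let $\sigma$ be the largest integer with $2^z\kappa^\sigma\ge1/\eta$. Then

$$z\le\sigma=O(\log m),\qquad \kappa^\sigma\le\frac{2^{b+2}}{\eta q}. \tag{3}$$

Put $\lambda=\lceil4\ln m/\beta\rceil$ and $\tau=5\lambda+3$. Choose $H_0=O(\log m)$ with $H_0\ge\sigma+\Delta\tau$ and $m(H+1)\le2^H$ for all $H\ge H_0$. Put $D=H-\sigma$.

Each vertex is a challenger. Each edge contributes $\tau$ supporters, owned by both of its endpoints. Add privately owned supporters until every challenger owns exactly $D$.

*Part a).* Take $k2^z\le q$ independent vertices. They own disjoint sets of supporters. In each of the first $D$ opposing blocks of such a challenger, put one of its supporters and complete the block with fillers. Put only fillers in its next $\sigma-z$ opposing blocks. The resulting block is won by the challenger with probability $\kappa^{\sigma-z}$, and otherwise by a filler.

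Now join these blocks in groups of $2^z$. Suppose that in each of two blocks the odds of a challenger winning, against a filler winning, are $x$. In their union the odds are

$$\frac{x^2+2\kappa x}{1+2\beta x}\ge2\kappa x,$$

because $4\kappa\beta\le1$. (This recursion for two classes of players also occurs in [9].) After $z$ levels, the height is $H$ and the odds are at least $2^z\kappa^\sigma\ge1/\eta$.

*Part b).* For a challenger $v$, let $\rho_l(v)$ be the probability that one of its supporters wins $B_l(v)$. By (2), it wins its block of height $h$ with probability

$$P_v(h)\le\prod_{l\le h}\big(1-\beta(1-\rho_l(v))\big). \tag{4}$$

At most $D$ of the $\rho_l(v)$ are positive, so $P_v(H+i)\le\kappa^{\sigma+i}$.

Call $v$ *strong* if $P_v(H)\ge m^{-2}$. For $l\le H$, call $B_l(v)$ *friendly* to $v$ if $\rho_l(v)>1/2$. An unfriendly block contributes a factor of at most $e^{-\beta/2}$ to (4). Thus a strong $v$ has at most $\lambda$ unfriendly blocks, and at least $D-\lambda$ friendly ones.

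Each friendly block contains one of the $D$ supporters of $v$. Therefore at least $2(D-\lambda)-D=D-2\lambda$ friendly blocks contain exactly one. Say that a supporter of $v$ *serves* $v$ if it wins some $B_l(v)$, $l\le H$, with probability above $1/2$. We have shown that all but $2\lambda$ supporters of a strong $v$ serve it.

Let $v,v'$ be adjacent and strong. At least $\tau-4\lambda$ supporters of their edge serve both. Let $C(v,v')$ be the smallest block containing $v$ and $v'$. If one of these supporters lies in the half of $C(v,v')$ containing $v$, it must win that whole half with probability above $1/2$, since the half is an opposing block of $v'$. At most one action can do so, and the same holds for the other half.

Hence at least $\tau-4\lambda-2=\lambda+1$ of these supporters lie outside $C(v,v')$. Each wins, with probability above $1/2$, a different block of height below $H$ whose sibling contains $C(v,v')$.

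Suppose that a strong $v$ has two strong neighbors $v',v''$. Name them so that $C(v,v'')\subseteq C(v,v')$. The $\lambda+1$ blocks just found are then opposing blocks of $v''$. They are unfriendly to $v''$, because it does not own the supporters of the edge $vv'$. This is a contradiction.

The strong vertices therefore induce a graph of maximum degree at most one, and there are at most $2\alpha\le2q/\Gamma$ of them. By (3), the expected number in b) is at most

$$\frac{2q}{\Gamma}\,\kappa^{\sigma+i}+m\cdot m^{-2}\le\eta\kappa^i+\frac1m.$$

**Q.E.D.**

**Theorem 1:** In a uniform hierarchy, put $\gamma_i=1+\log_2p(1,i)\in[0,1]$. For a set $S$ of $2^k-1$ actions other than 1, define

$$s_\theta(S)=\#\{i\in S:\gamma_i>\theta\},\qquad \Psi(S)=2^{-k}\exp\int_0^1\ln\big(1+s_\theta(S)\big)\,d\theta.$$

Let $\Psi_0=\Psi(\{2,\ldots,r\})$. Every procedure that pairs the survivors level by level has accuracy at most $\Psi_0$. The sorted positioning has accuracy at least $p(1,2)\Psi_0$.

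*Proof:* We show by induction on $k$ that action 1 wins against the field $S$ with probability at most $\Psi(S)$. For $k=0$, this bound is 1.

For $k\ge1$, fix a pairing in which action 1 meets $i$. Let $S'$ be the set of winners of the other pairs. Lemma 1, applied to each pair, gives

$$E\,s_\theta(S')\le\tfrac12\big(s_\theta(S)-\mathbf 1\{\gamma_i>\theta\}\big).$$

Put $X_\theta=1+s_\theta(S')$. Then $EX_\theta\le(1+s_\theta(S))/2$ for $\theta<\gamma_i$, and $EX_\theta\le1+s_\theta(S)$ otherwise. The inequality of arithmetic and geometric means gives

$$E\exp\int_0^1\ln\frac{X_\theta}{EX_\theta}\,d\theta\le E\int_0^1\frac{X_\theta}{EX_\theta}\,d\theta=1.$$

It follows that $E\Psi(S')\le2^{1-\gamma_i}\Psi(S)$. Action 1 beats $i$ with probability $2^{\gamma_i-1}$, independently of $S'$. This completes the induction.

In the sorted positioning, the best action of $B_l$ is $[2^l-1]$. With $s_\theta=s_\theta(\{2,\ldots,r\})$, relation (2) gives

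$$N+\log_2A\ \ge\ \sum_{l=1}^N\gamma_{[2^l-1]}=\int_0^1\big\lfloor\log_2(1+s_\theta)\big\rfloor\,d\theta.$$

For $\theta<\gamma_2$, we have $1+s_\theta=2^N$, so rounding loses nothing. Elsewhere it loses at most 1. Hence $A\ge2^{\gamma_2-1}\Psi_0=p(1,2)\Psi_0$. **Q.E.D.**

**Theorem 2:** For every randomized rank-based algorithm, there are uniform hierarchies of the form (1) in which $A^*=1-o(1)$, while its expected accuracy is at most $1/2+o(1)$.

*Proof:* Put $M=\lfloor\sqrt N\rfloor$ and $\delta=M^{-1/2}$. For $1\le s\le2^{N-1-M}$, give weight 1 to action 1 and to the next $s$ actions, called *rivals*. Give weight $\delta$ to the next $M$ actions, called *challengers*. Give weight 0 to the rest, and let them tie with one another. By continuity, positive and strictly decreasing weights can be substituted at the end.

In $B_N$, collect the rivals in a block of height $N-1-M$. Put one challenger in each of the $M$ blocks that join it on the way to the top of $B_N$. This positioning shows that

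$$A^*\ge\frac{1-(1+\delta)^{-M}}{1+\delta}=1-o(1).$$

Now fix any positioning, and let $B$ be the block $B_l$ containing action 2. At every node of $B$, call the half containing its best action *first* and the other half *second*. Call a leaf *exceptional* if its path in $B$ enters fewer than $2M$ second halves. There are at most $(N+1)^{2M}$ exceptional leaves, and they do not depend on $s$.

A challenger at any other leaf of $B$ has at least $2M$ opposing blocks within $B$ that contain a better action. Fewer than $M$ of them contain a challenger, so at least $M$ are surely won by rivals. This challenger therefore wins $B$ with probability at most $2^{-M}$. An action of weight 0 cannot win $B$. Thus, if no challenger is exceptional, $A\le1/2+M2^{-M}$.

Each action is a challenger for at most $M$ values of $s$. The fraction of values of $s$ with an exceptional challenger is therefore at most

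$$M(N+1)^{2M}\,2^{-(N-1-M)}=o(1).$$

Averaging over $s$ and the algorithm's coins yields a value of $s$ with the required property. **Q.E.D.**

**Theorem 3:** For every rational $0<\varepsilon<1/4$, it is NP-hard to distinguish uniform hierarchies with $A^*\ge1-\varepsilon$ from those with $A^*\le1/2+\varepsilon$. The probabilities may be required to lie within $2\varepsilon$, entry by entry, of a matrix of the form (1).

*Proof:* Choose positive integers $y,M$ with $e^{-2^y}\le\varepsilon/3$ and $(1-\varepsilon/2)^M\le\varepsilon$. Apply Lemma 2 with $\beta=\varepsilon$, $\eta=\varepsilon/3$, $b=y+M$, and $H=H_0$. Let $N=H+b+1$, so that $r$ is polynomial in $m$.

From best to worst, there are four classes:

1) action 1 and $2^{H+y}$ rivals;
2) the challengers;
3) the supporters;
4) the fillers, which make up the remaining actions.

Actions in the same class tie. Between classes the better action wins surely, with two exceptions. A rival beats a challenger with probability $1-\varepsilon$. A challenger beats a filler, or a supporter that it does not own, with probability $1-\varepsilon$.

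This hierarchy is uniform and satisfies the hypotheses of Lemma 2. It is within $2\varepsilon$ of (1) with class weights $1,x,x^2,x^3$ for small $x$.

In the YES case, form $B_N$ from one block containing all rivals and $2^b-2^y$ blocks supplied by Lemma 2a). Place the remaining actions in the other half of the tree. The surviving rival meets the winners of $M$ blocks. By Lemma 1, each of these winners is a challenger with probability at least $1-\eta\ge1/2$. A rival therefore wins $B_N$ with probability at most $(1-\varepsilon/2)^M$. Action 1 beats every other action surely, so $A\ge1-\varepsilon$.

In the NO case, fix any positioning. Each rival wins its block of height $H$ with probability at least $2^{-H}$. The expected number of such blocks won by rivals is therefore at least $2^y$. Their outcomes are independent, so no rival survives level $H$ with probability at most $e^{-2^y}$. By Lemma 2b), some challenger survives level $H$ with probability at most $\eta+1/m\le2\varepsilon/3$.

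If a rival survives and no challenger does, action 1 can win only by beating a rival at a later level. This has conditional probability at most $1/2$. Hence $A\le1/2+\varepsilon$. **Q.E.D.**

Since accuracy can be evaluated in polynomial time, an algorithm with ratio $c>1/2$ would separate these cases whenever $c(1-\varepsilon)>1/2+\varepsilon$. This proves part 3) of Theorem A.

**Theorem 4:** In a graded hierarchy, the coin positioning satisfies $EA\ge(2/3)^NA^*$.

*Proof:* Put $e_l(t)=2p_l(1,[t])-1\in[0,1]$. This quantity is nonincreasing in $t$ and nondecreasing in $l$. Let $h_l$ be its mean over $2^{l-1}\le t<2^l$.

Fix an optimal positioning, and let $f_l$ be the mean of $e_l(t)$ over the actions $[t]\in B_l$. By Lemma 1 and (2),

$$2^NA^*\le\prod_l(1+f_l).$$

The blocks $B_1,\ldots,B_l$ contain $2^l-1$ distinct actions. The two monotonicity properties therefore give

$$\sum_{j\le l}2^{j-1}f_j\le\sum_{t=1}^{2^l-1}e_l(t)\le2^{l-1}-1+2^{l-1}h_l.$$

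Divide by $2^l$ and sum over $l$:

$$\sum_j\big(1-2^{j-N-1}\big)f_j\le\frac N2-\big(1-2^{-N}\big)+\frac12\sum_lh_l.$$

Since $\sum_j2^{j-N-1}f_j\le1-2^{-N}$, we obtain $\sum_l(f_l-\frac12)\le\frac12\sum_lh_l$. The tangent inequality $\ln(1+f)\le\ln\frac32+\frac23(f-\frac12)$ now yields

$$\ln(2^NA^*)\le N\ln\tfrac32+\tfrac13\sum_lh_l. \tag{5}$$

For the coin positioning, let $c_l=1$ denote heads and $c_l=0$ tails. If $c_l=1$, the best action in $B_l$ is $[T_l]$, where

$$T_l=2^{l-1}+\sum_{j<l}c_j2^{j-1}.$$

This index is uniform on $\{2^{l-1},\ldots,2^l-1\}$ and independent of $c_l$. If $c_l=0$, action 1 still passes level $l$ with probability at least $1/2$. Since $\ln(1+x)\ge x\ln2$ on $[0,1]$,

$$E\ln(2^NA)\ge\sum_lE\big[c_l\ln(1+e_l(T_l))\big]\ge\frac{\ln2}{2}\sum_lh_l. \tag{6}$$

Because $(\ln2)/2>1/3$, relations (5) and (6) give $E\ln A\ge\ln A^*+N\ln\frac23$. Jensen's inequality completes the proof. **Q.E.D.**

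There are only $r$ coin sequences. Evaluating them all and keeping the best gives the deterministic algorithm in Theorem B.

**Theorem 5:** For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm with ratio $(2/3+\varepsilon)^N$ on graded hierarchies would imply P = NP.

*Proof:* Fix a small rational $\delta>0$. Choose positive integers $y,b$ with $e^{-2^y}\le\delta$ and $(2^y+1)2^{-b}\le\delta$. Apply Lemma 2 with $\beta=\delta/b$ and $\eta=\beta\delta$. Put $L=H_0+b$ and $N=\lceil L/\delta\rceil$. Then $N=O(\log m)$, so $r$ is polynomial in $m$, and we may assume $N/m\le\delta$.

For $L<l\le N$, put $H_l=l-1-b$. Thus $B_l$ consists of $2^b$ blocks of height $H_l$, which we call its *units*. Form a group $G_l$ from a separate gadget with parameter $H_l$ and enough fillers to make

$$|G_l|=(2^{b-1}-2^y)\,2^{H_l}.$$

All remaining actions other than 1 are rivals. From best to worst, the ranking is action 1, the rivals, $G_N,\ldots,G_{L+1}$. Within a group it is challengers, supporters, fillers.

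Comparisons not involving action 1 are the same at all levels:

- Rivals tie with rivals and with all challengers.
- Actions of the same kind in the same group tie.
- A challenger beats its own supporters surely. It beats every other worse action with probability $\kappa=1-\beta$, apart from the ties just specified.
- In all other cases, the better action wins surely.

At level $l$, call the members of the groups $G_j$, $j\le l$, *safe*, and all other actions except 1 *unsafe*. Action 1 beats safe actions surely and ties with unsafe ones. The hierarchy is graded, and every gadget satisfies the hypotheses of Lemma 2. If $x_l$ is the probability that a safe action wins $B_l$, then

$$A=2^{-N}\prod_{l>L}(1+x_l). \tag{7}$$

*YES case.* Use Lemma 2a) to form $2^{b-1}-2^y-1$ units of $B_l$ from $G_l$. There are enough fillers because the gadget has at most $2^{H_l}$ actions. Put the rest of $G_l$ in one further unit of $B_l$, and fill all vacant leaves with rivals.

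A challenger that wins a unit wins each of its $b$ further comparisons within $B_l$ with probability at least $1/2$. Therefore

$$x_l\ge(2^{b-1}-2^y-1)(1-\eta)2^{-b}\ge\tfrac12-2\delta.$$

*NO case.* Fix any positioning and any $l>L$. There are fewer than $2|G_l|$ safe actions, so $B_l$ contains at least $2^{y+1}2^{H_l}$ unsafe ones. By Lemma 1, the expected number of its units won by unsafe actions is at least $2^{y+1}$. By independence, no unit is so won with probability at most $\delta$.

By Lemma 2b), the probability that some unit is won by a safe challenger is at most

$$\sum_{L<j\le l}\left(\eta\kappa^{l-j}+\frac1m\right)\le\frac\eta\beta+\frac Nm\le2\delta.$$

Suppose that some unit has an unsafe winner and none is won by a safe challenger. Follow the path from that unit to the top of $B_l$. An unsafe action loses to a safe supporter or filler with probability at most $\beta$. Hence the winner of $B_l$ is safe with conditional probability at most $b\beta=\delta$. Altogether, $x_l\le4\delta$.

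By (7), we have $A^*\ge2^{-N}(3/2-2\delta)^{N-L}$ in the YES case and $A^*\le2^{-N}(1+4\delta)^{N-L}$ in the NO case. Also $N-L\ge(1-\delta)N$. Choose $\delta$ so small that

$$\left(\frac23+\varepsilon\right)\left(\frac{3/2-2\delta}{1+4\delta}\right)^{1-\delta}>1.$$

Evaluating the positioning returned by the algorithm then distinguishes the two cases. **Q.E.D.**
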